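# Lossless Feature Selection with Relaxed Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for feature selection under a $p$-system constraint guarantee only a fraction of the optimal goodness of fit. We ask how far the constraint must be relaxed to recover all of it. Let $\kappa$ be the restricted condition number of the objective, and let the algorithm output a union of $k$ feasible sets. The usual greedy analysis gives the ratio $1-e^{-k/(p\kappa)}$. We prove that on matroids and $p$-extendible systems the optimal ratio is exactly $\min\{1,k/(p\kappa)\}$. On general $p$-systems, we reduce the number of sets needed for ratio $1-\varepsilon$ from $p\kappa\ln(1/\varepsilon)$ to about $p\max\{\kappa,\ln(\kappa/\varepsilon)\}$. For every $p>1$, some dependence on $\varepsilon$ is unavoidable. This dependence disappears if sets may be used fractionally, which suffices for quotas and for feature-apriori fairness. The optimal relaxation factor is then $p\kappa+O(p)$.

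## 1 Introduction

Let $l:\mathbb R^n\to\mathbb R$ measure the goodness of fit of a model, normalized so that $l(0)=0$. Given a family $\mathcal I$ of feasible feature sets, define

$$f(S)=\max_{\operatorname{supp}(x)\subseteq S}l(x),\qquad \mathtt{OPT}=\max_{S\in\mathcal I}f(S).$$

Quinzan et al. [2022] study this problem when $\mathcal I$ is a $p$-system that encodes fairness requirements, and $l$ is restricted $m$-strongly concave and $M$-smooth. With $\kappa=M/m$, they state an approximation ratio of order $1/(p\kappa^3)$. Guarantees for matroids and related constraints are given by Chen et al. [2018], Fujii [2021], and Thiery and Ward [2022]. These results keep the constraint and give up part of the fit.

The opposite compromise is well studied for the sparsity constraint $|S|\le r$. Greedy methods come within $\varepsilon$ of the optimum if $r$ is multiplied by $O(\kappa\log(1/\varepsilon))$ [Shalev-Shwartz et al., 2010; Elenberg et al., 2018]. Hard thresholding needs a factor $O(\kappa^2)$ [Jain et al., 2014], and Axiotis and Sviridenko [2021] obtain $O(\kappa)$. The last two methods rely on the freedom to exchange any feature for any other, which fairness constraints remove. This leads to our question: *By what factor must a fairness constraint be relaxed before an efficient algorithm can match the best fair model?*

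We measure the relaxation by the number $k$ of feasible sets that cover the output. The greedy analysis extends to this setting. If one repeatedly adds a greedy feasible set for the squared gradient entries, each step closes a $1/(p\kappa)$ fraction of the gap to $\mathtt{OPT}$. This gives the ratio $1-(1-1/(p\kappa))^k$. We are not aware of a better published bound for $p$-systems. For coverage objectives, such diminishing returns in $k$ are inherent [Feige, 1998]. We show that for feature selection they are not.

**Our Contribution.** We give an algorithm and lower bounds with the following consequences.

**Theorem 1.1 (informal).** *Consider algorithms that make polynomially many oracle queries.*

1. *On $p$-extendible systems, the optimal ratio with $k$ feasible sets is $\min\{1,k/(p\kappa)\}$. On matroids, any $k>\kappa$ matches $\mathtt{OPT}$ to arbitrary precision, and no $k<\kappa$ does.*
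2. *On $p$-systems, about $p\max\{\kappa,\ln(\kappa/\varepsilon)\}$ sets give ratio $1-\varepsilon$. A fractional cover of weight $p\kappa+O(p)$ suffices for every $\varepsilon$, and weight $(1-\varepsilon)p\kappa$ is necessary.*
3. *On $p$-systems with any fixed $p>1$, ratio $1-\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ whole sets, even if $\kappa=1$.*

The number of times that our algorithm retrains the model is independent of the number of features and of the rank.

**Technical Overview.** We keep a pool of feasible sets and regard a feature as partly selected, according to how often it occurs in the pool. Partial selection is priced by a ridge penalty. This is the perspective, or Boolean, relaxation [Frangioni and Gentile, 2006; Pilanci et al., 2015].

The first challenge is to compete with $\mathtt{OPT}$ in this relaxation. It is concave only on sparse supports, and linear functions can be optimized over $\mathcal I$ only approximately. We use a local search whose potential depends on multiplicities, an idea of Filmus and Ward [2012]. Feature-dependent ridge penalties are also central to Axiotis and Sviridenko [2021].

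The second challenge is to round without loss. We sample from the pool and rescale the coefficients, as in Maurey's argument (see Shalev-Shwartz et al. [2010]). Sampling costs $M/2$ times a variance, while the relaxation has already paid $m/2$ times a quantity of the same form. Rounding is therefore lossless once it multiplies the *odds* of each feature by $\kappa$.

## 2 Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$, $\omega(S)=\sum_{i\in S}\omega_i$, and $t_+=\max\{t,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Problem Formulation

**Definition 2.1 (RSC, RSM).** A differentiable function $l$ is $(m,M)$-RSC/RSM at sparsity $s$ if

$$-\tfrac m2\|x'-x\|^2\ \ge\ l(x')-l(x)-\langle\nabla l(x),x'-x\rangle\ \ge\ -\tfrac M2\|x'-x\|^2$$

whenever $|\operatorname{supp}(x)\cup\operatorname{supp}(x')|\le s$. Here $0<m\le M$, and we set $\kappa=M/m$.

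**Definition 2.2 (Jenkyns [1976], Mestre [2006]).** Let $\mathcal I$ be a nonempty downward-closed family of subsets of $[n]$.

- It is a *$p$-system* if, for every $T\subseteq[n]$, the sizes of any two maximal feasible subsets of $T$ differ by a factor of at most $p$.
- For an integer $p$, it is *$p$-extendible* if the following holds. Whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A\cup\{e\}\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)\cup\{e\}\in\mathcal I$.

The rank $r$ is the largest size of a feasible set. Intersections of $p$ matroids are $p$-extendible, and $p$-extendible systems are $p$-systems.

### 2.2 Relaxing Fairness via Covers

A *fractional cover* of $T$ consists of feasible sets $S_j$ and weights $\mu_j\ge0$ with $\sum_j\mu_j\mathbf 1_{S_j}\ge\mathbf 1_T$. Its weight is $\sum_j\mu_j$. A union of $k$ feasible sets has a cover of weight $k$. Covers have a direct meaning for two constraints considered by Quinzan et al. [2022].

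**Procedural fairness metrics:** The feature-apriori unfairness $h(S)$ of Grgić-Hlača et al. [2018] is the fraction of users who object to some feature of $S$. Feasibility means $h(S)\le\lambda$. A user who objects to $T$ objects to sets of total weight at least one in any cover of $T$. Hence a cover of weight $k$ certifies $h(T)\le k\lambda$.

**Feature partitions:** If feasibility means $|S\cap X_j|\le\lambda_j$ for given groups $X_j$, a cover of weight $k$ certifies $|T\cap X_j|\le k\lambda_j$ for every $j$.

### 2.3 The Computational Model

The algorithm knows $p,m,M$ and has an independence oracle for $\mathcal I$. It may also retrain the model with a ridge penalty. For $z\in[0,1]^n$ with at most $s$ nonzero entries, define

$$F(z)=\max_{\operatorname{supp}(x)\subseteq\operatorname{supp}(z)}\Big\{l(x)-\frac m2\sum_{i:z_i>0}\Big(\frac1{z_i}-1\Big)x_i^2\Big\}.\tag{1}$$

This is a smooth, strongly concave problem, and $F(\mathbf 1_S)=f(S)$. A *refit* at $z$ returns the maximizer $x$ and $\nabla l(x)$. For binary $z$, this gradient is the oracle of Quinzan et al. [2022]. Our lower bounds also allow queries to $l$ and $\nabla l$ at arbitrary points.

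## 3 Algorithmic Overview

The algorithm maintains a pool of $K$ sets, called *blocks*. A *profile* $0=\zeta_0\le\zeta_1\le\dots\le\zeta_K\le1$ converts multiplicities into fractional selections. We write $\Delta_c=\zeta_c-\zeta_{c-1}$. A routine $\mathcal A$ produces a block from nonnegative weights, and $\rho\ge1$ is a parameter.

**Algorithm 1 (Pool-OMP).**

1. Set $U_1,\dots,U_K\leftarrow\emptyset$.
2. Repeat $\lceil K\ln(1/\varepsilon)\rceil$ times:
   - Let $c_i$ be the number of blocks containing $i$, and let $z_i=\zeta_{c_i}$.
   - Refit at $z$ to obtain $x$, and set $w_i=(\nabla l(x)_i+mx_i)^2/(2m)$.
   - Draw $j\in[K]$ uniformly.
   - Set $\omega_i=\rho\,w_i\Delta_{c_i}$ for $i\in U_j$, and $\omega_i=w_i\Delta_{c_i+1}/\rho$ otherwise.
   - Replace $U_j$ by $\mathcal A(\omega)$.
3. Sample at most $k$ feasible sets from the pool, and return their union $T$.

The routine *Greedy* scans a ground set by non-increasing weight and keeps every feature that preserves feasibility. Fix $0<\delta\le1/10$ and $0<\varepsilon<1$. We use two configurations.

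**Extendible systems.** The routine $\mathcal A$ runs Greedy $p$ times, each time on the features not yet taken, and returns the union of these $p$ *parts*. We set

$$K=\Big\lceil\frac{6\kappa}\delta\Big\rceil,\qquad\rho=1+\frac\delta3,\qquad 1-\zeta_c=\frac{(K-c)(K-1-c)}{K\,\big(K-1-(1-\delta)c\big)}.\tag{2}$$

If $k\ge pK$, Step 3 takes the whole pool. Otherwise write $k=bp+v$ with $0\le v<p$. Draw $b+1$ blocks without replacement. Take all parts of the first $b$ blocks, and $v$ uniformly chosen distinct parts of the last.

**General $p$-systems.** The routine $\mathcal A$ is one run of Greedy. We set

$$L=\Big\lceil\frac{\ln(1/\varepsilon)}\delta\Big\rceil,\qquad N=\Big\lceil\frac{\max\{\kappa,L\}}\delta\Big\rceil,\qquad R=N+\frac1\delta,$$

$$K=\Big\lceil\frac{(1+\delta)^3}{1-\delta}\,pR\Big\rceil,\qquad\rho=1+\delta,\qquad\Delta_c=\frac{(1-\delta)^{(c-N-1)_+}}R\quad(c\ge1).\tag{3}$$

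Step 3 draws $k$ blocks independently and uniformly.

## 4 Approximation Guarantees

**Theorem 4.1.** *Let $\mathcal I$ be $p$-extendible, and let $l$ be $(m,M)$-RSC/RSM at sparsity $(K+1)pr=O(p\kappa r/\delta)$. With configuration (2),*

$$\frac{\mathbb E f(T)}{\mathtt{OPT}}\ \ge\ \frac{1-\varepsilon}{1+2\delta}\,\min\Big\{1,\frac k{p\kappa}\Big\}.$$

*If $k\ge p\max\{2,(1+\delta)\kappa\}$, then $\mathbb Ef(T)\ge(1-\varepsilon)\,\mathtt{OPT}$.*

In the second statement, neither $k$ nor the sparsity level depends on $\varepsilon$. For $\kappa\ge2$, a suitable $\delta$ makes it apply to every integer $k>p\kappa$.

**Theorem 4.2.** *Let $\mathcal I$ be a $p$-system, and let $l$ be $(m,M)$-RSC/RSM at sparsity*

$$(K+1)r=O\big(pr(\kappa\delta^{-1}+\delta^{-2}\log(1/\varepsilon))\big).$$

*Put $a=k/((1+6\delta)p)$. With configuration (3),*

$$\frac{\mathbb Ef(T)}{\mathtt{OPT}}\ \ge\ (1-2\varepsilon)\min\Big\{\frac a\kappa,\ \frac{e^a-1}{e^a-1+\kappa}\Big\}.$$

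*Suppose further that $a\ge\max\{\kappa,3\}$. Let $T^+=T\cup\{i:z_i\ge1/2\}$, where $z$ is computed from the final pool. Then $\mathbb Ef(T^+)\ge(1-2\varepsilon)\,\mathtt{OPT}$, and the pool supplies a fractional cover of $T^+$ of weight at most $k+2(1+6\delta)p$.*

The second term of the minimum is at least $1-\kappa e^{-a}$. Hence

$$k\ge(1+6\delta)\,p\max\{\kappa,\ln(\kappa/\varepsilon)\}$$

gives ratio $1-3\varepsilon$. The first term is the smaller one exactly when $(\kappa-a)(e^a-1-a)\ge a^2$, which holds if $k\le p(\kappa-2)$.

Both theorems are proved in Appendix A. In both cases the algorithm makes $\lceil K\ln(1/\varepsilon)\rceil$ refits, each followed by at most $pn$ independence queries. As in the bicriteria results for sparsity constraints, we need RSC/RSM on supports larger than $2r$. For fixed $\delta$ and the values of $k$ that give near-optimal fit, the required sparsity is $O(kr)$.

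We next show that the factor $p\kappa$ cannot be improved. An algorithm is *efficient* if it makes polynomially many queries and outputs polynomially many sets. It may be randomized and use unlimited computation.

**Theorem 4.3.** *Fix an integer $p\ge1$, and reals $0<m\le M$ and $k\ge1$. Consider an efficient algorithm that outputs a set $T$ with a fractional cover of weight at most $k$. There are $p$-extendible instances of rank $r\to\infty$, with $l$ being $(m,M)$-RSC/RSM on all of $\mathbb R^n$, on which*

$$\frac{\mathbb Ef(T)}{\mathtt{OPT}}\le\frac k{p\kappa}+o(1).$$

Thus Theorem 4.1 is tight for every $k$, and Theorem 4.2 is tight for $k\le p(\kappa-2)$. The fractional guarantee is tight up to an additive $O(p)$ as $\delta\to0$. Axiotis and Sviridenko [2021] give an $\Omega(\kappa)$ bound under sparsity constraints for algorithms with an OMP-like selection rule. Theorem 4.3 applies to all oracle algorithms.

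Finally, the lossless guarantee of Theorem 4.1 cannot hold for all $p$-systems.

**Theorem 4.4.** *Fix a real $p>1$ and an integer $k\ge1$, and let $D=\lceil2k^2/(p-1)\rceil+1$. For every efficient algorithm that outputs $k$ feasible sets, there is a $p$-system instance with $\kappa=1$ on which their union satisfies*

$$\frac{\mathbb Ef(T)}{\mathtt{OPT}}\le1-\tfrac14D^{-2^k}.$$

*For fixed $p$, ratio $1-\varepsilon$ therefore requires $k\ge(1-o(1))\log_2\log_2(1/\varepsilon)$.*

The lower bounds are proved in Appendices B and C.

## 5 Conclusion and Ethics Discussion

To match the best fair model efficiently, one must relax the constraint by a factor of about $p\kappa$, and this factor suffices. For extendible systems the statement holds with whole sets, and for general $p$-systems it holds with fractional covers. One gap remains. For whole sets in general $p$-systems, with $p>1$ and $\kappa$ fixed, we only place the dependence on $\varepsilon$ between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$.

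Our results are theoretical, and we report no experiments. The output may violate the original fairness requirement by the stated factor. Whether this is acceptable depends on the application. A feature that is infeasible on its own is never selected, but a forbidden combination of features may be.

# Appendix

## A Proof of Theorems 4.1 and 4.2

We first analyze the relaxation, the local search and the rounding for a general profile. We then treat the two configurations. Throughout, $s$ is the sparsity at which RSC/RSM holds. Every comparison involves only the pool and one further block or feasible set, so it stays within the sparsity assumed in the theorems.

### A.1 Preliminary Results

Let $\tilde l(x)=l(x)+\frac m2\|x\|^2$. Fix $z$, let $x$ be the maximizer in (1), and put $y=\nabla\tilde l(x)$, so that $w_i=y_i^2/(2m)$. Definition 2.1 becomes

$$0\ \ge\ \tilde l(x')-\tilde l(x)-\langle y,x'-x\rangle\ \ge\ -\tfrac{M-m}2\|x'-x\|^2.\tag{4}$$

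The objective in (1) equals $\tilde l(x)-\frac m2\sum_{z_i>0}x_i^2/z_i$. Stationarity gives $x_i=z_iy_i/m$, which also holds when $z_i=0$. Hence

$$F(z)=\tilde l(x)-\langle w,z\rangle,\qquad\langle y,x\rangle=2\langle w,z\rangle.\tag{5}$$

**Lemma A.1.**

*(a) If $|O\cup\operatorname{supp}(z)|\le s$, then $f(O)\le F(z)+w(O)-\langle w,z\rangle$. In particular, $\langle w,z\rangle\le F(z)$.*

*(b) If $z'\in[0,1]^n$ and $|\operatorname{supp}(z)\cup\operatorname{supp}(z')|\le s$, then*

$$F(z')-F(z)\ge\sum_iw_i(z_i'-z_i)\,\frac{1+(\kappa-1)z_i}{1+(\kappa-1)z_i'}.$$

*Proof.* For $x'$ supported in $O$, (4) and (5) give

$$l(x')\le\tilde l(x)-\langle y,x\rangle+\sum_{i\in O}\big(y_ix_i'-\tfrac m2x_i'^2\big)\le F(z)-\langle w,z\rangle+w(O).$$

This proves (a), with its second claim being the case $O=\emptyset$.

For (b), let $\lambda_i$ denote the fraction in the statement, and put

$$d_i=\lambda_iz_i'-z_i=\frac{z_i'-z_i}{1+(\kappa-1)z_i'}.$$

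Then $(\kappa-1)d_i=1-\lambda_i$. Evaluate the objective of $F(z')$ at $x_i'=\lambda_iz_i'y_i/m$. By (4) and (5),

$$F(z')-F(z)\ge\sum_iw_i\big[2d_i-(\kappa-1)d_i^2-\lambda_i^2z_i'+z_i\big].$$

The bracket equals

$$2d_i-(1-\lambda_i)d_i-\lambda_i(d_i+z_i)+z_i=d_i\big(1+(\kappa-1)z_i\big),$$

as claimed. ∎

**Lemma A.2 (local search).** *Let $\alpha\ge1$ and $\eta\ge0$, with $\rho(1+\eta)\le K$. Suppose that:*

1. *$\omega(\mathcal A(\omega))\ge\omega(O)/\alpha$ for all $\omega\ge0$ and $O\in\mathcal I$;*
2. *$\zeta_c/c$ is non-increasing for $c\ge1$, and $\rho\ge1+(\kappa-1)\zeta_1$;*
3. *for $0\le c\le K$, omitting terms with a zero coefficient,*

$$\frac{K-c}{\alpha\rho^2}\,\Delta_{c+1}-c\Big(1-\frac1\alpha\Big)\Delta_c\ \ge\ 1-(1+\eta)\zeta_c.\tag{6}$$

*Then the final pool satisfies $\mathbb EF(z)\ge\frac{1-\varepsilon}{1+\eta}\,\mathtt{OPT}$.*

*Proof.* Assumption 2 gives $\Delta_c\le\zeta_c/c\le\zeta_1$. When a multiplicity changes by one, the fraction in Lemma A.1(b) therefore lies in $[1/\rho,\rho]$.

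Let $O$ be optimal, and consider an iteration that replaces $U_j$ by $U'$. Lemma A.1(b) and the definition of $\omega$ give

$$F(z')-F(z)\ge\omega(U'\setminus U_j)-\omega(U_j\setminus U')\ge\frac{\omega(O)}\alpha-\omega(U_j).$$

Feature $i$ belongs to $U_j$ with probability $c_i/K$. The expectation of the right side over $j$ is thus

$$\frac\rho K\Big\{\sum_{i\in O}w_i\Big[\frac{K-c_i}{\alpha\rho^2}\Delta_{c_i+1}-c_i\Big(1-\frac1\alpha\Big)\Delta_{c_i}\Big]-\sum_{i\notin O}w_ic_i\Delta_{c_i}\Big\}.$$

Apply (6) to the first sum and $c\Delta_c\le\zeta_c$ to the second. Then use both claims of Lemma A.1(a). This yields

$$\mathbb E_jF(z')-F(z)\ge\frac\rho K\big(w(O)-(1+\eta)\langle w,z\rangle\big)\ge\frac\rho K\big(\mathtt{OPT}-(1+\eta)F(z)\big).$$

Initially $F(z)=0$. By induction, after $\tau$ iterations we have

$$\mathbb EF(z)\ge\frac{\mathtt{OPT}}{1+\eta}\Big(1-\Big(1-\frac{\rho(1+\eta)}K\Big)^\tau\Big).$$

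The claim follows from $\tau\ge K\ln(1/\varepsilon)$. ∎

**Lemma A.3 (rounding).** *Fix $z$ and $0<\theta\le1$. Let $T$ be a random subset of $\operatorname{supp}(z)$, with $q_i=\Pr[i\in T]>0$ on this support. Suppose that*

$$\theta z_i\big(1+\kappa(1/q_i-1)\big)\le1\qquad\text{for all }i\in\operatorname{supp}(z).\tag{7}$$

*Then $\mathbb Ef(T)\ge\theta F(z)$.*

*Proof.* Set $\hat x_i=\theta x_i/q_i$ for $i\in T$, and $\hat x_i=0$ otherwise. Then $\mathbb E\hat x=\theta x$. Smoothness at $\theta x$ gives

$$\mathbb Ef(T)\ge\mathbb E\,l(\hat x)\ge l(\theta x)-\frac M2\theta^2\sum_{z_i>0}x_i^2(1/q_i-1).$$

The function $\tilde l$ is concave on the segment from $0$ to $x$, so $l(\theta x)\ge\theta\tilde l(x)-\frac m2\theta^2\|x\|^2$. Therefore

$$\mathbb Ef(T)\ge\theta\Big[\tilde l(x)-\frac m2\sum_{z_i>0}x_i^2\,\theta\big(1+\kappa(1/q_i-1)\big)\Big]\ge\theta F(z),$$

where the last step uses (7). ∎

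Lemma A.3 permits arbitrary correlations between features.

### A.2 If the Constraint Is $p$-Extendible

The next lemma adapts the exchange argument of Mestre [2006].

**Lemma A.4.** *The union $U$ of $p$ successive Greedy sets satisfies $\omega(U)\ge\omega(O)$ for every $O\in\mathcal I$.*

*Proof.* Let $G$ be the output of Greedy on a ground set $V$, and let $O'\subseteq V$ be feasible. We first show that

$$\omega(O'\setminus G)\le p\,\omega(G\setminus O').\tag{8}$$

Start with $A=G\cap O'$ and $B=O'$. Process the elements $e\in G\setminus O'$ in Greedy order. Add $e$ to both sets, and use extendibility to remove at most $p$ elements of $B\setminus A$ so that $B$ remains feasible.

Just before this step, $B$ contains everything that Greedy selected before $e$. A removed element lies outside $G$ and is feasible together with those earlier selections. Hence it was scanned after $e$, and its weight is at most $\omega_e$. At the end $B\supseteq G$, so $B=G$ by maximality of $G$. This proves (8).

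Let $G_1,\dots,G_p$ be the parts of $U$. Apply (8) to $G_j$, with $O'=O\setminus(G_1\cup\dots\cup G_{j-1})$. This gives $\omega(O\setminus U)\le p\,\omega(G_j\setminus O)$. The parts are disjoint, so averaging over $j$ gives $\omega(O\setminus U)\le\omega(U\setminus O)$. ∎

*Proof of Theorem 4.1.* We first apply Lemma A.2 with $\alpha=1$ and $\eta=0$. Assumption 1 is Lemma A.4.

We can rewrite (2) as

$$\zeta_c=\frac cK\Big(1+\delta\,\frac{K-c}{K-1-(1-\delta)c}\Big).$$

Since $\delta K>1$, the inner fraction has a positive denominator and is non-increasing on $[0,K]$. Its value at zero is at most two. Thus $\zeta_c/c$ is non-increasing, and

$$\zeta_c\le(1+2\delta)\,c/K.\tag{9}$$

In particular $(\kappa-1)\zeta_1\le2\kappa/K\le\delta/3$, which gives assumption 2.

For $c\ge K-1$ we have $\zeta_c=1$, and (6) is immediate. For $c\le K-2$, put $g=K-c$ and $H=K-1-(1-\delta)c\ge g-1$. Then

$$\frac{1-\zeta_{c+1}}{1-\zeta_c}=\frac{g-2}g\cdot\frac H{H-1+\delta}\le\frac{(g-2)(g-1)}{g(g-2+\delta)}\le\frac{g-1-\delta}g.$$

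The last step uses $(g-1-\delta)(g-2+\delta)=(g-1)(g-2)+\delta-\delta^2$. Therefore

$$(K-c)\Delta_{c+1}\ge(1+\delta)(1-\zeta_c)\ge\rho^2(1-\zeta_c).$$

This proves (6), and also that the profile is non-decreasing. We conclude that $\mathbb EF(z)\ge(1-\varepsilon)\mathtt{OPT}$.

Now fix the final pool. If $k\ge pK$, every $q_i$ equals one, and (7) holds with $\theta=1$. Otherwise let $\nu=v/p$, so that $b+\nu=k/p$. Fix a feature of multiplicity $c\ge1$, omit its index, and put $t=c/K$. Condition (7) is immediate if $q=1$, so assume $q<1$. Then

$$1-q=\Big(1-\frac{\nu c}{K-b}\Big)\prod_{j=0}^{b-1}\frac{K-c-j}{K-j}.\tag{10}$$

*First statement.* We claim that

$$t\big(1+\kappa(1/q-1)\big)\le\max\{1,p\kappa/k\}.\tag{11}$$

If $b=0$, then $q=\nu t$, and the left side is at most $\kappa/\nu=p\kappa/k$. If $b\ge1$, put $u=t/(1-t)$. By (10),

$$\frac1{1-q}\ge(1+u)^b(1+\nu t)\ge1+(b+\nu)u.$$

Hence the left side of (11) is at most $t+(1-t)p\kappa/k$, which proves the claim. By (9) and (11), Lemma A.3 applies with $\theta=\min\{1,k/(p\kappa)\}/(1+2\delta)$.

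*Second statement.* Now $b\ge2$ and $b+\nu\ge(1+\delta)\kappa$. Since $q<1$, we have $c\le K-2$. Put $u'=c/(K-1-c)$ and $\tilde u=u'(1+u)\ge u$. From (2) and (10),

$$\frac1{1-z}=(1+u)(1+\delta u'),\qquad\frac1{1-q}\ge(1+u)(1+u')^{b-1}(1+\nu t).$$

It follows that

$$\frac z{1-z}=u+\delta\tilde u,\qquad\frac q{1-q}\ge(1+\nu)u+(b-1)\tilde u.$$

Moreover, $\kappa\delta\le(b+1)/10\le b-1$. Consequently,

$$\frac q{1-q}-\kappa\frac z{1-z}\ge(1+\nu-\kappa)u+(b-1-\kappa\delta)\tilde u\ge\big(b+\nu-(1+\delta)\kappa\big)u\ge0.$$

This is equivalent to (7) with $\theta=1$. In both cases, averaging over the pool completes the proof. ∎

### A.3 If the Constraint Is a General $p$-System

*Proof of Theorem 4.2.* On a $p$-system with nonnegative weights, Greedy obtains at least a $1/p$ fraction of the maximum feasible weight [Jenkyns, 1976]. We apply Lemma A.2 with $\alpha=p$ and $\eta=\varepsilon$.

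The increments in (3) are non-increasing and sum to one over all $c\ge1$. Also $\zeta_1=1/R\le\delta/\kappa$, so assumption 2 holds.

Put $\Lambda=K/(p\rho^2)\ge\frac{1+\delta}{1-\delta}R$. Since $\Delta_{c+1}\le\Delta_c$ for $c\ge1$, the left side of (6) is at least $\Lambda\Delta_{c+1}-c\Delta_c$. For $c\le N$, this equals $(\Lambda-c)/R\ge1-\zeta_c$.

For $c>N$, we have $\Delta_{c+1}=(1-\delta)\Delta_c$ and $1-\zeta_c=\Delta_{c+1}/\delta$. Furthermore,

$$(1-\delta)(\Lambda-1/\delta)\ge(1+\delta)N\ge N+L.$$

Thus

$$\Lambda\Delta_{c+1}-c\Delta_c-(1-\zeta_c)\ge-(c-N-L)_+\Delta_c.$$

The error term satisfies

$$(c-N-L)_+\Delta_c\le\sum_{j>N+L}\Delta_j=\frac{(1-\delta)^L}{\delta R}\le\frac{\varepsilon N}R\le\varepsilon\zeta_c.$$

This proves (6). Hence $\mathbb EF(z)\ge\frac{1-\varepsilon}{1+\varepsilon}\mathtt{OPT}\ge(1-2\varepsilon)\mathtt{OPT}$.

Now fix the final pool. Since $\delta\le1/10$ and $1/R\le\delta$, we have $K\le(1+6\delta)pR$. Since $z_i\le c_i/R$,

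$$1-q_i=(1-c_i/K)^k\le e^{-az_i}.$$

The left side of (7) is therefore at most $\theta\varphi(z_i)$, where

$$\varphi(t)=t+\frac{\kappa t}{e^{at}-1},\qquad\varphi(0)=\frac\kappa a.$$

The function $t/(e^t-1)$ is convex, and hence so is $\varphi$. Lemma A.3 applies with $1/\theta=\max\{\varphi(0),\varphi(1)\}$, which proves the first statement.

For $T^+$, features with $z_i\ge1/2$ are included with probability one. If $a\ge\max\{\kappa,3\}$, then $\varphi(0)\le1$. Also $e^{a/2}-1\ge a\ge\kappa$, so $\varphi(1/2)\le1$. By convexity, (7) holds with $\theta=1$ for all features.

To cover $T^+$, give weight one to each sampled block, and additional weight $2/R$ to every block in the pool. This is a cover because $z_i\ge1/2$ implies $c_i\ge R/2$. Its weight is at most $k+2K/R\le k+2(1+6\delta)p$. ∎

## B Proof of Theorem 4.3

We hide the same set in the constraint and in the objective. Let $n=r^3$, and let $O$ be a uniformly random $r$-subset of $[n]$.

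**The constraint.** We follow the construction of Feldman et al. [2017]. Put

$$d=\lceil\sqrt r\rceil,\qquad\psi(t)=\min\{t,d\}+(t-d)_+/p,\qquad r_0=\psi(r)=(1+o(1))\,r/p.$$

Define

$$\mathcal I_O=\{S:\ |S\setminus O|+\psi(|S\cap O|)\le r_0\},\qquad\mathcal I_0=\{S:|S|\le r_0\}.$$

Adding an element raises the cost $|S\setminus O|+\psi(|S\cap O|)$ by at most one. Removing an element lowers it by at least $1/p$. In Definition 2.2, we can therefore remove any $p$ elements of $B\setminus A$, or all of them if there are fewer. So $\mathcal I_O$ is $p$-extendible. It contains $O$, and it has rank $r$ because the cost of $S$ is at least $\psi(|S|)$.

We have $\mathcal I_0\subseteq\mathcal I_O$. Given a fixed $S\notin\mathcal I_0$, choose a subset $S'$ of size $\lfloor r_0\rfloor+1\le r+1$. If $|S'\cap O|\le d$, then $S\notin\mathcal I_O$. For large $r$, the two independence oracles thus differ at $S$ with probability at most

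$$\binom{r+1}{d+1}\Big(\frac rn\Big)^{d+1}\le2^{-\sqrt r}.$$

**The objective.** For a closed convex set $C\ni0$, define

$$l_C(x)=\sum_ix_i-\frac M2\|x\|^2+\frac{M-m}2\operatorname{dist}(x,C)^2.$$

Half the squared distance to $C$ is convex. Its gradient is the $1$-Lipschitz map $x-\Pi_C(x)$, where $\Pi_C$ is the Euclidean projection. Thus $l_C$ is $(m,M)$-RSC/RSM on $\mathbb R^n$. Put

$$C_0=[0,1/M]^n,\qquad u=\frac{\mathbf 1_O}r-\frac{\mathbf 1_{[n]}}n,\qquad C_O=\Big\{x\in C_0:\langle u,x\rangle\le\frac{r^{-1/4}}M\Big\}.$$

Hoeffding [1963] shows that the mean of $r$ samples drawn without replacement from numbers in $[0,1]$ exceeds its expectation by $t$ with probability at most $e^{-2rt^2}$. Hence, for fixed $x$, we have $\Pi_{C_0}(x)\in C_O$ except with probability at most $e^{-2\sqrt r}$.

On this event the two projections coincide, so $l_{C_0}$ and $l_{C_O}$ have the same value and gradient at $x$. The same bound applies to a fixed refit query. Take $x$ to be its answer under $l_{C_0}$, and note that the answer is characterized by stationarity.

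**The optimum.** Since $\|u\|\le r^{-1/2}$ and $\langle u,\mathbf 1_O\rangle=1-r/n$,

$$\operatorname{dist}(\mathbf 1_O/m,C_O)\ge(1-o(1))\sqrt r/m.$$

On the instance $(l_{C_O},\mathcal I_O)$, it follows that

$$\mathtt{OPT}\ge l_{C_O}(\mathbf 1_O/m)\ge(1-o(1))\,\frac r{2m}.$$

**The output.** Fix the random bits of the algorithm, and run it against $(l_{C_0},\mathcal I_0)$ within its query budget. This run does not depend on $O$. If it produces an output $T$, count the sets of its cover and the point $\mathbf 1_T/M$ as additional queries. By a union bound, all answers agree with those of $(l_{C_O},\mathcal I_O)$, except with probability $\operatorname{poly}(r)\,2^{-\sqrt r}$.

When they agree, the two runs coincide, and each set in the cover has size at most $r_0$. Thus $|T|\le kr_0$. At $\mathbf 1_T/M$, the gradient vanishes on $T$ and the value is $|T|/(2M)$. Therefore

$$f(T)=\frac{|T|}{2M}\le(1+o(1))\,\frac{kr}{2pM}.$$

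In all cases $f(T)\le n/(2m)$, because $\operatorname{dist}(x,C_O)\le\|x\|$. The exceptional event thus contributes $o(1)$ to $\mathbb Ef(T)$. Averaging over the random bits and choosing a suitable $O$ proves the theorem. ∎

## C Proof of Theorem 4.4

Take $l(x)=\sum_ix_i-\frac12\|x\|^2$, so that $\kappa=1$ and $f(S)=|S|/2$. For $S\in\mathcal I$, let

$$\operatorname{Dep}(S)=\{e:S\cup\{e\}\notin\mathcal I\}.$$

A downward-closed family is a $p$-system if

$$|\operatorname{Dep}(S)|\le(p-1)|S|\qquad\text{for all }S\in\mathcal I.\tag{12}$$

Indeed, a maximal feasible subset $S$ of any set $V$ then satisfies $|V|\le p|S|$.

We construct a family satisfying (12) in which no $k$ feasible sets cover the ground set, and then hide a larger feasible set in it. The recursion is in the spirit of the graphs of large chromatic number of Zykov [1949].

**A system that is hard to cover.** Build a rooted tree with levels $0,\dots,k$. Each leaf, at level zero, holds $B$ features, where $B$ is a large multiple of $4k$. Let $n_j$ be the number of leaves below a node of level $j$. Give each node of level $j\ge1$ exactly $Dn_{j-1}$ children. Then

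$$n_0=1,\qquad n_j=Dn_{j-1}^2=D^{2^j-1},\qquad n=Bn_k.$$

A set *occupies* a leaf if it contains at least $B/(2k)$ of its features. It occupies a node if it occupies a leaf below it. Let $\mathcal I_0$ consist of the sets that leave at least one child of every internal node unoccupied. This family is downward closed.

Given $S_1,\dots,S_k\in\mathcal I_0$, descend from the root. In step $i$, choose a child that $S_i$ does not occupy. The final leaf is occupied by none of the sets, so

$$|S_1\cup\dots\cup S_k|\le n-B/2.\tag{13}$$

We now verify (12) for $\mathcal I_0$. If $e\in\operatorname{Dep}(S)$, then some node has exactly one unoccupied child, and $e$ lies below that child. Consider such a node, of level $j$. It accounts for at most $Bn_{j-1}$ elements of $\operatorname{Dep}(S)$. The number of elements of $S$ below it is at least

$$(Dn_{j-1}-1)\frac B{2k}\ \ge\ \frac{(D-1)Bn_{j-1}}{2k}\ \ge\ \frac k{p-1}\,Bn_{j-1}.$$

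Nodes of one level have disjoint sets of features. Each of the $k$ internal levels therefore accounts for at most $(p-1)|S|/k$ elements, which proves (12).

**Hiding the optimum.** Let $Z$ be a uniformly random set of $B/4$ features. Define

$$\mathcal I=\mathcal I_0\cup\{S:S\cap Z=\emptyset\}.$$

This family also satisfies (12). For $S\in\mathcal I_0$, the set $\operatorname{Dep}(S)$ can only shrink. For $S\in\mathcal I\setminus\mathcal I_0$, we have $\operatorname{Dep}(S)\subseteq Z$. Such a set occupies at least $D$ leaves, so

$$(p-1)|S|\ge(p-1)\frac{DB}{2k}\ge B\ge|Z|.$$

Hence $\mathcal I$ is a $p$-system, and $\mathtt{OPT}=(n-B/4)/2$.

A fixed set outside $\mathcal I_0$ has at least $B/(2k)$ elements. It avoids $Z$ with probability at most

$$\Big(1-\frac1{2kn_k}\Big)^{B/4}=e^{-\Omega(n)}$$

as $B\to\infty$ with $p$ and $k$ fixed. Couple the runs on $\mathcal I$ and $\mathcal I_0$ as in Appendix B, counting the output sets as queries. With probability $1-o(1)$, all $k$ output sets belong to $\mathcal I_0$. By (13), some choice of $Z$ satisfies

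$$\frac{\mathbb Ef(T)}{\mathtt{OPT}}\le\frac{n-B/2}{n-B/4}+o(1)\le1-\frac1{4n_k}+o(1).$$

Since $n_k=D^{2^k-1}$ and $D\ge2$, the right side is at most $1-\frac14D^{-2^k}$ for large $B$.

Finally, a guarantee of $1-\varepsilon$ forces $\varepsilon\ge\frac14D^{-2^k}$. For small $\varepsilon$, this means

$$k+\log_2\log_2D\ \ge\ \log_2\log_2\frac1{4\varepsilon}.$$

For fixed $p$ we have $D=O(k^2)$, and the last claim follows. ∎
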